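# Least favourable distributions for games with distributionally robust joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a Nash equilibrium of a game with distributionally robust joint chance constraints is also an equilibrium of an ordinary chance-constrained game, under one distribution per player taken from her uncertainty set. We consider concave payoffs, nonnegative strategies, and $K\ge2$ independent random rows with nonnegative nominal means and positive right-hand sides. The exact statement fails. It becomes true if deviations must satisfy right-hand sides divided by a factor $\gamma$. For uncertainty sets based on two moments and a confidence level $\alpha>1/2$, every $\gamma>2\sqrt{(1-1/K)/\alpha}$ suffices, so the factor is bounded in both the dimension and the number of rows. For known means and nonnegative support, a factor $\Gamma_K\sim\ln K$ suffices, where $\Gamma_K$ is the constant for merging p-values by their harmonic mean. For every $K$, both factors are optimal in the limit $\alpha\to1$. If the distribution may not depend on the payoffs, the optimal factor for known means and covariances has order $\sqrt{\ln K}$ when $\alpha\ge0.9$.

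**Keywords** Chance-constrained game · Distributionally robust optimization · Least favourable distribution · Minimax gap · Complete mixability

## 1 Introduction

By the minimax theorem of von Neumann [12], the cautious strategy of a player in a matrix game is a best response to a single strategy of her opponent. Distributionally robust optimization has a similar property when the criterion is an expected convex cost. Under suitable compactness assumptions, the robust decision is optimal for one distribution in the uncertainty set, called a least favourable distribution [15]. Beck and Ben-Tal [1] gave a related duality for robust convex constraints.

Chance constraints entered the theory of Nash equilibria [11] through the payoffs [16] and through the strategy sets [14]. Peng, Lisser, Singh, Gupta and Balachandar [13] introduced the distributionally robust chance-constrained game (DRCCG), in which each player faces a joint chance constraint with independent rows. For a density based uncertainty set, they used [9] to reduce the DRCCG to an ordinary chance-constrained game (CCG) with a higher confidence level. For four moments based sets they proved the existence of an equilibrium by a logarithmic change of variables, and no CCG appears.

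This suggests a question. *Is an equilibrium of a moments based DRCCG an equilibrium of a CCG, at the same confidence level, for some distributions in the uncertainty sets?* If so, the caution of the players is explained by one pessimistic belief each. If not, they pay for their ignorance even when the truth is as bad as it can be.

The usual worst-case distributions do not answer the question. Suppose a player maximizes $\sum_kx_k$ subject to $Y_kx_k\le1$ for $k=1,\dots,K$, where each $Y_k$ has mean zero and variance one. Her robust solution splits the risk equally among the rows. The nearly worst distributions at that solution have two atoms, and the positive atom has mass slightly above $1-\alpha^{1/K}$. A player who knows these distributions protects one row and makes the other $K-1$ variables as large as she likes.

In this paper, we answer the question for the four moments based sets of [13]. We say that a family of distributions $\gamma$-supports a robustly feasible profile if no player has a profitable deviation that satisfies her ordinary chance constraint with right-hand side $b/\gamma$. If the zero strategy is available and has nonnegative payoff, this implies that knowing the distribution multiplies no player's payoff by more than $\gamma$. Table 1 gives our bounds, in which

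$$\Gamma_K=\min_{\zeta\ge0}\ (K+\zeta)\frac{\ln(1+\zeta)}{\zeta}\tag{1}$$

and the quotient is read as $1$ at $\zeta=0$.

**Table 1** Bounds on $\gamma$ for concave payoffs, nonnegative strategies and nominal means, $b>0$ and $K\ge2$

| Uncertainty set | Distribution may depend on payoffs | Sufficient in every game | Necessary in some game |
|---|---|---|---|
| Two moments, $\alpha>1/2$ | yes | any $\gamma>2\sqrt{(1-1/K)/\alpha}$ | $2\sqrt{\alpha(1-1/K)}$ |
| Known mean, known or bounded covariance, $\alpha\ge0.9$ | no | $3.6\sqrt{\ln(1+K)}$ | $\sqrt{\alpha\Gamma_K}$ |
| Known mean, nonnegative support | either | $\Gamma_K$ | $\sqrt\alpha\,\Gamma_K$ |

The bounds in the first and third lines meet as $\alpha\to1$. For a fixed $\alpha$ we do not determine the best factor exactly. The results need neither the monotone payoffs nor the entrywise nonnegative covariance matrices assumed in [13]. For a single player, they bound the gap between the robust optimal value and the smallest optimal value of an ordinary chance-constrained program. We know of no earlier bound on this gap for joint chance constraints.

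The value of distributional information and its relation to minimax theorems are studied for expected costs in [22]. Cristi, Russo and Zhang [4] show that moments can leave much ambiguity in quantile problems and chance constraints. Their benchmark is the decision made under the true distribution, whereas ours is the decision made under the least favourable one. Optimizing the allocation of risk among the rows is strongly NP-hard in general [21], and we avoid it by a convex inner approximation in the spirit of [3, 23].

Our scalar tools come from risk aggregation. Quantile functions whose reciprocals are affine underlie the dual bounds of Embrechts and Puccetti [6]. Their sharpness rests on complete mixability [19, 20]. The number $\Gamma_K$ is the constant of Vovk and Wang [18] for the harmonic mean of p-values, and they proved that $\Gamma_K/\ln K\to1$. What is new here is that these tools determine the minimax gap of a joint chance constraint, in any dimension and for all concave payoffs, although the robust strategy sets need not be convex.

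Section 2 describes the model. Section 3 constructs the distributions, and Section 4 proves the lower bounds. Section 5 treats the electricity market of [13], and Section 6 concludes.

## 2 The model

A game is given by the following objects.

- A set of players $I=\{1,\dots,n\}$.
- For each $i$, a convex compact set $X^i\subset\mathbb R^{m_i}_+$ and a payoff function $u_i$ on $\prod_jX^j$.
- For each $i$, a random $K_i\times m_i$ matrix $A^i$, a vector $b^i$ and a confidence level $\alpha_i\in(0,1)$.
- For each $i$, a set $\mathcal D^i$ of distributions of $A^i$.

The set $\mathcal D^i$ consists of all distributions with independent rows $A_k$ that satisfy a condition of one of the following four types. We omit the index $i$. The matrices $\Sigma_k$ are positive semidefinite.

- **(U1)** Row $k$ has mean $\mu_k$ and covariance $\Sigma_k$.
- **(U2)** Row $k$ has mean $\mu_k$ and covariance $\preceq\Sigma_k$.
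- **(U3)** Row $k$ has mean in $\{\mu_k+\sqrt{\kappa_{k1}}\,\Sigma_k^{1/2}v:\|v\|\le1\}$ and covariance $\preceq\kappa_{k2}\Sigma_k$, where $\kappa_{k1}\ge0$ and $\kappa_{k2}>0$.
- **(U4)** Row $k$ has mean $\mu_k$ and is nonnegative almost surely.

These are the sets (7), (12), (13) and (21) of [13]. We call (U1)–(U3) the two-moment sets, and put $\kappa_{k1}=0$ and $\kappa_{k2}=1$ for (U1) and (U2).

**Assumption 1** *For each $i\in I$:*

1. *$u_i$ is continuous, and concave in $x^i$;*
2. *$K_i\ge2$, $b^i>0$, and $\mu_k^i\ge0$ for all $k$;*
3. *if $\mathcal D^i$ is a two-moment set, then $\alpha_i>1/2$.*

For $F\in\mathcal D^i$ and $t>0$, define

$$S^i_F(t)=\{x\in X^i:\ \mathbb P_F(A^ix\le t\,b^i)\ge\alpha_i\},\qquad S^i=\bigcap_{F\in\mathcal D^i}S^i_F(1).$$

These sets are compact because the probability is upper semicontinuous in $x$. The DRCCG has strategy sets $S^i$. The CCG with distributions $(F^i)_{i\in I}$ has strategy sets $S^i_{F^i}(1)$.

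**Definition 1** Let $\gamma=(\gamma_i)_{i\in I}$ with $\gamma_i\ge1$. The distributions $F^i\in\mathcal D^i$ *$\gamma$-support* a profile $x^*\in\prod_iS^i$ if, for each $i$,

$$u_i(x^*)\ge u_i(y,x^{-i*})\qquad\forall\,y\in S^i_{F^i}(1/\gamma_i).$$

When all $\gamma_i=1$, this says that $x^*$ is a Nash equilibrium of the CCG.

Whenever we treat one player, we drop the index $i$, divide row $k$ by $b_k$ so that $b=\mathbf 1$, and write $L=\ln(1/\alpha)$. For a two-moment set, let

$$\sigma_k(x)=\|\Sigma_k^{1/2}x\|,\quad M_k(x)=\mu_k^Tx+\sqrt{\kappa_{k1}}\,\sigma_k(x),\quad s_k(x)=\sqrt{\kappa_{k2}}\,\sigma_k(x),\quad r_k(x)=\frac{s_k(x)}{1-M_k(x)}.$$

We put $r_k=0$ if $s_k=0$, and $r_k=\infty$ if $s_k>0$ and $M_k=1$. The one-sided Chebyshev inequality is sharp, so

$$S=\Big\{x\in X:\ M_k(x)\le1\ \ \forall k,\quad\prod_k\big(1+r_k(x)^2\big)\le1/\alpha\Big\}.\tag{2}$$

For (U4), the sharpness of Markov's inequality gives

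$$S=\Big\{x\in X:\ \mu_k^Tx<1\ \ \forall k,\quad-\sum_k\ln(1-\mu_k^Tx)\le L\Big\}.\tag{3}$$

These are the reformulations of [13] with the auxiliary variables eliminated; see also [2]. The set (3) is convex. In (2), the product condition holds whenever $\sum_kr_k(x)^2\le L$.

## 3 Existence of least favourable distributions

We use the following observation repeatedly. If an event has probability larger than the failure probability of a row, then the row holds at some outcome in that event.

### 3.1 Uncertainty sets based on two moments

We construct a convex subset of $S$ whose defining linear inequalities can each be enforced, up to a constant factor, by one distribution. Put

$$c=1-\frac2K,\qquad\lambda=\sqrt{\frac{K}{(K-1)L}},\qquad\omega_k(w)=\sqrt{\kappa_{k1}}\,w+\lambda\sqrt{\kappa_{k2}}\sqrt{w(w+c)}.$$

Let $\Delta$ be the unit simplex of $\mathbb R^K$, and define

$$\mathcal L=\Big\{\sum_k\big(w_k\mu_k+\Sigma_k^{1/2}v_k\big):\ w\in\Delta,\ \|v_k\|\le\omega_k(w_k)\ \ \forall k\Big\}.$$

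Each $\omega_k$ is continuous and concave, so $\mathcal L$ is convex and compact. Its support function is

$$g(x)=\max_{\ell\in\mathcal L}\ell^Tx=\max_{w\in\Delta}\sum_k\Big(w_kM_k(x)+\lambda\sqrt{w_k(w_k+c)}\,s_k(x)\Big).\tag{4}$$

We also write $\psi(w)=w/(w+c)$ for $w>0$, and $\psi(0)=0$.

**Lemma 1** *If $x\in X$ and $g(x)\le1$, then $x\in S$.*

*Proof* Taking the $k$th vertex of $\Delta$ in (4) gives $M_k+\lambda\sqrt{1+c}\,s_k\le1$. Hence $M_k\le1$, and $p_k:=\lambda^2r_k^2\le1/(1+c)$. It suffices to show that $\sum_kp_k\le K/(K-1)$, because this is the inequality $\sum_kr_k^2\le L$. For $K=2$ it is immediate.

Let $K\ge3$. Then $c>0$ and $p_k<1$, so there is $\bar w_k\ge0$ with $\psi(\bar w_k)=p_k$. Suppose that $\sum_k\bar w_k>1$, and put $w=\bar w/\sum_k\bar w_k$. Whenever $w_k>0$ we have $s_k>0$ and $\psi(w_k)<p_k$, and therefore

$$\lambda\sqrt{w_k(w_k+c)}\,s_k=\frac{w_k\lambda s_k}{\sqrt{\psi(w_k)}}>\frac{w_k\lambda s_k}{\sqrt{p_k}}=w_k(1-M_k).$$

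Summing over $k$ gives $g(x)>1$, a contradiction. Thus $\sum_k\bar w_k\le1$. Since $\psi$ is increasing and concave, $\sum_kp_k\le K\psi(1/K)=K/(K-1)$. □

**Lemma 2** *Let Assumption 1 hold and let $\gamma>2\sqrt{(1-1/K)/\alpha}$. For each $\ell\in\mathcal L$ there is $F\in\mathcal D$ such that $\ell^Tx<\gamma$ for every $x\ge0$ with $\mathbb P_F(Ax\le\mathbf 1)\ge\alpha$.*

*Proof* For $\beta\in(1/2,\alpha)$, put $\Lambda=\ln(1/\beta)$ and $\rho=\lambda\sqrt{\Lambda/\beta}$. Then $\rho>1$. As $\beta\uparrow\alpha$, the number $\rho(1+c)$ tends to $2\sqrt{(1-1/K)/\alpha}$. Fix $\beta$ such that $\rho(1+c)<\gamma$.

*Construction.* Let $(w,v)$ represent $\ell$. If $w_k=0$, then $v_k=0$ and we set $A_k^T=\mu_k$. If $w_k>0$, put

$$a_k=\frac{\Sigma_k^{1/2}v_k}{\omega_k(w_k)},\qquad h_k(t)=1+\frac{c\,t}{w_k\Lambda},\qquad\theta_k=\sqrt{\frac{\beta}{\Lambda\psi(w_k)}}.$$

Let $U_1,\dots,U_K$ be independent and uniform on $(0,1)$. Define $W_k=\theta_k/h_k(U_k)$ on $\{U_k\le1-\beta\}$. On the complement, let $W_k$ be the negative constant that makes $\mathbb EW_k=0$.

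Put $J_j=\int_0^{1-\beta}(\theta_k/h_k(t))^j\,dt$ for $j=1,2$. Since $1-\beta\le\Lambda$,

$$J_2\le\theta_k^2\int_0^\Lambda h_k(t)^{-2}\,dt=\theta_k^2\Lambda\psi(w_k)=\beta.$$

The Cauchy–Schwarz inequality gives $J_1^2\le(1-\beta)J_2$. Hence $\mathbb EW_k^2=J_2+J_1^2/\beta\le J_2/\beta\le1$. Set

$$A_k^T=\mu_k+\big(\sqrt{\kappa_{k1}}+\sqrt{\kappa_{k2}}\,W_k\big)a_k,$$

and let $F_0$ be the distribution of $A$. We have $a_k=\Sigma_k^{1/2}v$ for some $\|v\|\le1$, and so $a_ka_k^T\preceq\Sigma_k$. Thus $F_0\in\mathcal D$ for (U2) and (U3).

*The inequality.* Let $x\ge0$ satisfy $\mathbb P_{F_0}(Ax\le\mathbf 1)>\beta$, and put $t_k=\mathbb P_{F_0}(A_kx>1)$. By independence $\prod_k(1-t_k)>\beta$. Hence $t_k<1-\beta$ and $\sum_kt_k\le\Lambda$.

Fix $k$ with $w_k>0$. Write $A_kx=\nu_k+W_k\xi_k$, where

$$\nu_k=(\mu_k+\sqrt{\kappa_{k1}}\,a_k)^Tx,\qquad\xi_k=\sqrt{\kappa_{k2}}\,a_k^Tx.$$

We claim that

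$$\nu_k+\rho\theta_k\xi_k\le\rho\,h_k(t_k).\tag{5}$$

Suppose first that $\xi_k\ge0$. Then $\nu_k\ge0$, because $\mu_k\ge0$ and $x\ge0$. For $t\in(t_k,1-\beta)$, the row holds at some outcome in $\{U_k\le t\}$. This gives $\nu_k+\theta_k\xi_k/h_k(t)\le1$. Let $t\downarrow t_k$ and multiply by $\rho h_k(t_k)\ge1$. Since $\nu_k\ge0$, we obtain (5).

Suppose next that $\xi_k<0$. The event $\{W_k<0\}$ has probability $\beta>1/2>t_k$, so the row holds at some outcome in it. Hence $\nu_k\le1$, and (5) follows again.

Now $w_k\rho\theta_k=\lambda\sqrt{w_k(w_k+c)}$, so

$$w_k(\nu_k+\rho\theta_k\xi_k)=w_k\mu_k^Tx+\omega_k(w_k)\,a_k^Tx.$$

Summing (5) with weights $w_k$ yields

$$\ell^Tx\le\rho\sum_{k:\,w_k>0}\Big(w_k+\frac{c\,t_k}{\Lambda}\Big)\le\rho(1+c)<\gamma.$$

This proves the lemma for (U2) and (U3), with $F=F_0$.

*Exact covariances.* For (U1), fix $0<\eta<(\alpha-\beta)/K$. Independently for each $k$, and with probability $\eta$, add to row $k$ an independent centred normal vector with covariance $(\Sigma_k-\operatorname{Cov}_{F_0}A_k)/\eta$. The resulting distribution $F$ lies in $\mathcal D$. The matrix is changed with probability at most $K\eta$. Hence $\mathbb P_F(Ax\le\mathbf 1)\ge\alpha$ implies $\mathbb P_{F_0}(Ax\le\mathbf 1)>\beta$, and the previous step applies. □

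### 3.2 Uncertainty set with known mean and nonnegative support

For (U4), one distribution serves for all payoffs. Let $\zeta$ be a minimizer in (1). For $K=2$ we take $\zeta=0$, which is a minimizer because $\ln(1+\zeta)\ge2\zeta/(2+\zeta)$. For $K\ge3$, the function in (1) has derivative $1-K/2<0$ at zero and tends to infinity. Hence $\zeta>0$, and stationarity gives

$$\frac{(1+\zeta)\ln(1+\zeta)-\zeta}{\zeta^2}=\frac1K.\tag{6}$$

In all cases $\Gamma_K\le K$.

**Lemma 3** *For (U4) and every $\alpha\in(0,1)$, there is $F\in\mathcal D$ with $S_F(1/\Gamma_K)\subseteq S$.*

*Proof* Put $f(z)=(L+\zeta z)/(K+\zeta)$ and $\pi(z)=1-e^{-f(z)}$. Then

$$\int_0^L\frac{dz}{f(z)}=\Gamma_K,\qquad B:=\frac1L\int_0^L\frac{z\,dz}{f(z)}\ge1.$$

To check the inequality, note that $B=1$ when $K=2$. When $K\ge3$, integrating $(L+\zeta z)/(Lf(z))$ over $[0,L]$ gives $\Gamma_K+\zeta B=K+\zeta$, and we use $\Gamma_K\le K$.

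We have $1/\pi<1+1/f$. By convexity, $e^{-z}\le1-(1-\alpha)z/L$ on $[0,L]$. Therefore

$$\int_0^L\frac{e^{-z}}{\pi(z)}\,dz<(1-\alpha)+\Gamma_K-(1-\alpha)B\le\Gamma_K.$$

Choose $L'>L$ such that $J:=\int_0^{L'}e^{-z}\pi(z)^{-1}dz\le\Gamma_K$. Let $Z_1,\dots,Z_K$ be independent standard exponential variables, and set

$$A_k^T=\frac{\mathbf 1\{Z_k\le L'\}}{J\,\pi(Z_k)}\,\mu_k.$$

The scalar factor is nonnegative with mean one, so the distribution $F$ of $A$ lies in $\mathcal D$.

Let $x\in S_F(1/\Gamma_K)$, and put $z_k=-\ln\mathbb P_F(A_kx\le1/\Gamma_K)$. Then $\sum_kz_k\le L$. For $z\in(z_k,L')$, the event $\{Z_k\le z\}$ has probability larger than $1-e^{-z_k}$. Hence $\mu_k^Tx/(J\pi(z))\le1/\Gamma_K$. Letting $z\downarrow z_k$ gives $\mu_k^Tx\le\pi(z_k)<1$, and so

$$-\sum_k\ln(1-\mu_k^Tx)\le\sum_kf(z_k)\le L.$$

By (3), $x\in S$. □

### 3.3 Equilibria

The following theorem covers all four uncertainty sets. Different players may use sets of different types.

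**Theorem 1** *Consider a DRCCG satisfying Assumption 1. Let $\gamma_i>2\sqrt{(1-1/K_i)/\alpha_i}$ if $\mathcal D^i$ is a two-moment set, and let $\gamma_i=\Gamma_{K_i}$ if it is of type (U4). Then:*

1. *every Nash equilibrium of the DRCCG is $\gamma$-supported by some distributions $F^i\in\mathcal D^i$;*
2. *if $0\in X^i$ for all $i$, a $\gamma$-supported profile exists, whether or not the DRCCG has a Nash equilibrium.*

*Proof* Put $C^i=\{x\in X^i:g_i(x)\le1\}$ for a two-moment set, and $C^i=S^i$ for (U4). Each $C^i$ is a convex compact subset of $S^i$, by Lemma 1 and (3). We show that a profile $x^*\in\prod_iS^i$ is $\gamma$-supported whenever

$$u_i(x^*)\ge u_i(y,x^{-i*})\qquad\forall\,y\in C^i,\ i\in I.\tag{7}$$

For a player of type (U4), take the distribution of Lemma 3. For any other player, consider the convex set

$$Y=\{y\in X^i:\ u_i(y,x^{-i*})>u_i(x^*)\}.$$

If $Y$ is empty, any distribution will do. Otherwise $g_i>1$ on $Y$, by (7). Since $\mathcal L$ is convex and compact, the minimax theorem [17] gives

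$$\max_{\ell\in\mathcal L}\inf_{y\in Y}\ell^Ty=\inf_{y\in Y}g_i(y)\ge1.$$

Take a maximizer $\ell$, and let $F^i$ be given by Lemma 2. If $y\in S^i_{F^i}(1/\gamma_i)$, that lemma applied to $\gamma_iy$ gives $\ell^Ty<1$. Hence $y\notin Y$, as required.

A Nash equilibrium of the DRCCG satisfies (7), which proves part 1. If $0\in X^i$ for all $i$, the sets $C^i$ are nonempty. The concave game on these sets has a Nash equilibrium [5, 7], and it satisfies (7). □

**Corollary 1** *In Theorem 1, suppose also that $0\in X^i$ and $u_i(0,\cdot)\ge0$ for all $i$. If $(F^i)$ $\gamma$-supports $x^*$, then*

$$u_i(y,x^{-i*})\le\gamma_i\,u_i(x^*)\qquad\forall\,y\in S^i_{F^i}(1),\ i\in I.$$

*For one player, write $V=\max_Su$ and $V_F=\max_{S_F(1)}u$. Then*

$$V\le\inf_{F\in\mathcal D}V_F\le\begin{cases}2\sqrt{(1-1/K)/\alpha}\;V&\text{for (U1)–(U3)},\\[2pt]\Gamma_K\,V&\text{for (U4)}.\end{cases}$$

*Proof* If $y\in S^i_{F^i}(1)$, then $y/\gamma_i\in S^i_{F^i}(1/\gamma_i)$. Concavity gives $u_i(y/\gamma_i,x^{-i*})\ge u_i(y,x^{-i*})/\gamma_i$, and the first claim follows. For one player, apply it to a maximizer of $u$ on $S$ and take the infimum over admissible $\gamma$. □

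## 4 Optimality of the factors

We use the following theorem of Wang and Wang [19]. *If a distribution on $[0,1]$ has a monotone density and its mean lies in $[1/K,1-1/K]$, then there are random variables $T_1,\dots,T_K$ with this distribution whose sum is almost surely constant.*

The next lemma shows how well a player can allocate risk once she knows the distribution. As in [18, 20], the proof averages over such a coupling.

**Lemma 4** *Let $K\ge2$, $p\in\{1,2\}$ and $\epsilon\in(0,1)$. Let $Y_1,\dots,Y_K$ be nonnegative random variables with $\mathbb EY_k^p\le1$, not necessarily independent. Then there is $x\in[0,2K]^K$ such that*

$$\mathbb P(Y_kx_k\le1\ \ \forall k)\ge1-\epsilon,\qquad\sum_kx_k\ge\begin{cases}\epsilon\,\Gamma_K&\text{if }p=1,\\ 2\sqrt{(K-1)\epsilon}&\text{if }p=2.\end{cases}$$

*Proof* On $[0,1]$ define the affine function

$$h(t)=(1+\zeta t)\frac{\ln(1+\zeta)}{\zeta}\quad(p=1),\qquad h(t)=\frac{1+(K-2)t}{\sqrt{K-1}}\quad(p=2).$$

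In both cases $\int_0^1h^{-p}=1$. Let $T$ have the nonincreasing density $h^{-p-1}/N$, where $N=\int_0^1h^{-p-1}$. Then $\mathbb Eh(T)=1/N$.

We check that $\mathbb ET=1/K$. For $K=2$, the variable $T$ is uniform. For $K\ge3$ and $p=1$, its mean is the left-hand side of (6). For $K\ge3$ and $p=2$, integration gives $N=K/(2\sqrt{K-1})$, so $\mathbb Eh(T)=h(1/K)$, and $h$ is affine and strictly increasing.

Put $H=Kh(1/K)$. This equals $\Gamma_K$ if $p=1$, and $2\sqrt{K-1}$ if $p=2$. In both cases $h(1)\le H\le K$.

For $t\in(0,1]$, define

$$q_k(t)=\inf\{s\ge0:\mathbb P(Y_k>s)\le\epsilon t\},\qquad Q_k=\epsilon^{1/p}q_k.$$

Then $\int_0^1Q_k^p\le\mathbb EY_k^p\le1$. Set

$$\varphi_k=h\cdot\max\Big\{0,\ 1+\frac{1-(hQ_k)^p}{p}\Big\}.$$

We have $0\le\varphi_k\le2K$. Since $s\,(1+(1-s^p)/p)\le1$ for $s\ge0$, we also have $\varphi_kQ_k\le1$. Moreover,

$$\mathbb E\varphi_k(T)\ge\mathbb Eh(T)+\frac1{pN}\Big(\int_0^1h^{-p}-\int_0^1Q_k^p\Big)\ge\frac HK.$$

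By the theorem of Wang and Wang, there are copies $T_1,\dots,T_K$ of $T$ with $\sum_kT_k=1$ almost surely. As $\mathbb E\sum_k\varphi_k(T_k)\ge H$, some realization $t_1,\dots,t_K>0$ satisfies

$$\sum_kt_k=1,\qquad\sum_k\varphi_k(t_k)\ge H.$$

Put $x_k=\epsilon^{1/p}\varphi_k(t_k)$. Then $x_kq_k(t_k)\le1$, so $\mathbb P(Y_kx_k>1)\le\epsilon t_k$. The union bound completes the proof. □

Let $e_k$ be the $k$th unit vector. We consider two one-player games, both with $X=[0,2K]^K$, $b=\mathbf 1$ and $u(x)=\sum_kx_k$.

- **Game A** has type (U1) or (U2), with $\mu_k=0$, $\Sigma_k=e_ke_k^T$ and $\alpha>1/2$. Note that (U2) is a special case of (U3).
- **Game B** has type (U4), with $\mu_k=e_k$.

In both games $A_kx=A_{kk}x_k$ almost surely. Put $R=\inf_FV_F/V$. By Corollary 1, no strategy is $\gamma$-supported when $\gamma<R$.

**Theorem 2** *Let $K\ge2$.*

1. *In Game A, $R\ge2\sqrt{\alpha(1-1/K)}>1$. For fixed $\alpha$, $\liminf_{K\to\infty}R\ge2$.*
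2. *In Game B, $R\ge\sqrt\alpha\,\Gamma_K$. For fixed $\alpha$, $R/\ln K\to1$ as $K\to\infty$.*

*Proof* Put $\epsilon=1-\alpha$. In Game A, every $x\in S$ satisfies

$$\sum_kx_k^2\le\prod_k(1+x_k^2)-1\le\epsilon/\alpha,\tag{8}$$

so $V\le\sqrt{K\epsilon/\alpha}$. Lemma 4 with $p=2$ and $Y_k=\max\{A_{kk},0\}$ gives $V_F\ge2\sqrt{(K-1)\epsilon}$ for every $F$.

In Game B, (3) gives $V\le L\le\epsilon/\sqrt\alpha$. Lemma 4 with $p=1$ and $Y_k=A_{kk}$ gives $V_F\ge\epsilon\Gamma_K$. This proves the bounds for finite $K$.

For the limits, fix a positive integer $G$ and put $\epsilon_G=1-\alpha^{1/G}$. Take $G$ disjoint groups of $K'=\lfloor K/G\rfloor$ rows. Apply Lemma 4 to each group with risk $\epsilon_G$, and set the remaining variables to zero. By independence, the resulting point lies in $S_F(1)$.

In Game B this gives $R\ge(G\epsilon_G/L)\,\Gamma_{K'}$, while $R\le\Gamma_K$ by Corollary 1. Both $\Gamma_{K'}$ and $\Gamma_K$ are asymptotic to $\ln K$ [18].

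In Game A it gives $V_F\ge2G\sqrt{(K'-1)\epsilon_G}$. The function $\sqrt{e^z-1}$ is increasing and concave on $[0,\ln2]$, and $L<\ln2$. Applying this to $z_k=\ln(1+x_k^2)$ gives $V\le K\sqrt{e^{L/K}-1}$. Hence $\liminf_KR\ge2\sqrt{G\epsilon_G/L}$.

Finally, $G\epsilon_G\to L$ as $G\to\infty$. □

For two-moment sets, the distribution in Theorem 1 depends on the payoffs, and this dependence cannot be removed. A fixed $F$ $\gamma$-supports the robust optima of all continuous concave payoffs exactly when $S_F(1/\gamma)\subseteq S$. To see the necessity, take $u(x)=-\|x-y\|^2$ with $y\in S_F(1/\gamma)$.

**Theorem 3** *Let Assumption 1 hold, with an uncertainty set of type (U1) or (U2).*

1. *If $\alpha\ge0.9$, there is $F\in\mathcal D$ such that $S_F(1/\gamma)\subseteq S$ for $\gamma=3.6\sqrt{\ln(1+K)}$.*
2. *In Game A, if $F\in\mathcal D$, $\gamma\ge1$ and $S_F(1/\gamma)\subseteq S$, then $\gamma\ge\sqrt{\alpha\Gamma_K}$.*

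*Proof* For part 1, let $\delta=0.1586\ldots$ be the probability that a standard normal variable exceeds $1$. Then $L<\delta$ and $2/\delta<3.6^2$. Take independent uniform variables $U_k$ and standard normal vectors $N_k$, and set

$$A_k^T=\mu_k+W_k\Sigma_k^{1/2}N_k,\qquad W_k=\frac{\mathbf 1\{U_k\le L/\delta\}}{\sqrt{\big(U_k+L/(\delta K)\big)\ln(1+K)}}.$$

Since $\mathbb EW_k^2=1$, the distribution $F$ of $A$ lies in $\mathcal D$.

Let $x\in S_F(1/\gamma)$ and $t_k=\mathbb P_F(A_kx>1/\gamma)$. Then $t_k\le1-\alpha<L$ and $\sum_kt_k\le L$. For $t\in(t_k,L)$, the event

$$\{U_k\le t/\delta,\ \ x^T\Sigma_k^{1/2}N_k\ge\sigma_k(x)\}$$

has probability at least $t$, so the row holds at some outcome in it. Letting $t\downarrow t_k$ gives

$$\sigma_k(x)\sqrt{\frac{\delta}{(t_k+L/K)\ln(1+K)}}\le\frac1\gamma-M_k(x)\le\frac{1-M_k(x)}\gamma.$$

Hence $M_k(x)<1$ and $\sum_kr_k(x)^2\le2L\ln(1+K)/(\delta\gamma^2)\le L$. Thus $x\in S$.

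For part 2, apply Lemma 4 with $p=1$, $\epsilon=1-\alpha$ and $Y_k=\max\{A_{kk},0\}^2$. Taking square roots of the coordinates gives $x\in S_F(1)$ with $\sum_kx_k^2\ge\epsilon\Gamma_K$. Then $x/\gamma\in S_F(1/\gamma)\subseteq S$, and (8) gives $\Gamma_K/\gamma^2\le1/\alpha$. □

**Remark 1** The sign condition on the means cannot be dropped from Theorem 1. In Game A take $K=2$, replace $X$ by $[0,D]^2$, and replace both means by $-(1,1)^T/(2\sqrt\epsilon)$, where $\epsilon=1-\alpha$.

For any $F$, apply Lemma 4 with $p=2$ to the positive parts of the centred diagonal entries. It gives $x\ge0$ with $u(x)\ge2\sqrt\epsilon$ and $\mathbb P_F(Ax\le0)\ge\alpha$. Every positive multiple of $x$ in $X$ therefore lies in every $S_F(t)$, and one of them has payoff at least $D$.

On the other hand, (2) gives $u\le\sqrt{2\epsilon/\alpha}+u/\sqrt{2\alpha}$ on $S$. Since $\alpha>1/2$, this bounds $V$ independently of $D$. For large $D$, no strategy is $\gamma$-supported for any $\gamma$.

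## 5 Cournot competition in an electricity market

In the market of [13], firm $i$ sends a quantity $x^i_{kj}$ from its generation node $k$ to distribution node $j$. Each quantity lies in a compact interval of $\mathbb R_+$, and we set $x^i_{kj}=0$ if the firm has no plant at $k$. The profit is

$$u_i(x)=\sum_{k,j}x^i_{kj}\Big(P^i_{kj}-d_{kj}\sum_lx^l_{kj}\Big),$$

where $P^i_{kj}$ is the price intercept less the unit cost and $d_{kj}\ge0$. The chance constraint has one row for each generation node of the firm. That row bounds the random transmission loss at the node.

The profits are concave in the firm's own quantities. As is usual for linear Cournot games [10], the function

$$\sum_{k,j}\Big(\sum_iP^i_{kj}x^i_{kj}-d_{kj}\sum_{i\le l}x^i_{kj}x^l_{kj}\Big)$$

is an exact potential. If the sets $S^i$ are nonempty, a maximizer of this function on $\prod_iS^i$ is a Nash equilibrium. Under Assumption 1, Theorem 1 applies to every equilibrium. If the minimum outputs are zero, Corollary 1 turns the factors into bounds on profits.

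Games A and B are markets of this kind, with one distribution node, zero minimum outputs, $d_{kj}=0$ and $P^i_{kj}=1$. So the lower bounds also hold within this model. Table 2 evaluates the bounds at $\alpha=0.9$, the level used in [13], with the values of $\Gamma_K$ obtained from [18].

**Table 2** Lower and upper bounds on the best factor at $\alpha=0.9$, rounded outwards

| Generation nodes $K$ | Two moments | Known mean, nonnegative support |
|---|---|---|
| 2 | 1.34 – 1.50 | 1.89 – 2.00 |
| 4 | 1.64 – 1.83 | 3.05 – 3.22 |
| 10 | 1.80 – 2.00 | 4.32 – 4.56 |
| 100 | 1.88 – 2.10 | 7.07 – 7.46 |

Example 1 of [13] has four generation nodes, nonnegative means and known covariances. For each of its equilibria, there are loss distributions with the given moments under which no firm has a profitable deviation that meets its loss thresholds divided by $1.83$ with probability $0.9$.

## 6 Conclusion

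A moments based DRCCG with joint constraints need not have least favourable distributions. Under Assumption 1 it has approximate ones. As $\alpha\to1$, the optimal factor tends to $2\sqrt{1-1/K}$ when two moments are given, and to $\Gamma_K$ when only the mean and a nonnegative support are given. Thus second moments keep the cost of not knowing the least favourable distribution bounded as rows are added, while first moments alone do not. The exact factor at a fixed confidence level remains open, as does the case of a prescribed covariance between different rows.
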